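# THE DIMENSION EXPONENT OF ADAM: SUBLINEAR BATCH SIZES AND MULTISCALE DIVERGENCE AT FIXED CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How large a batch does Adam need in order to converge in dimension $p$? We study this at fixed memory $0\le\beta_1\le\beta_2<1$, with fixed $\epsilon>0$ and polynomially decaying steps. The objective is a finite sum with smooth, possibly nonconvex components, relative gradient variance at most one, and a strongly convex average of condition number $\kappa$. A batch size independent of $p$ is known to suffice for $\kappa<3+2\sqrt2$. We prove that, for all but countably many larger $\kappa$, the worst-case answer is $p^{\gamma(\kappa)+o(1)}$ with $0<\gamma(\kappa)<1$. At the remaining $\kappa$ it is bracketed by $\gamma(\kappa)$ and its right limit. The exponent is defined by a one-dimensional inequality for fractional derivatives and depends on none of Adam's parameters. It tends to zero as $\kappa\downarrow3+2\sqrt2$ and equals $1-(2+o(1))/\log_2\kappa$ as $\kappa\to\infty$. The same exponent gives the heterogeneity that Adam tolerates under cyclic order and reshuffling. In particular, a batch size sublinear in the dimension suffices at every fixed condition number, while beyond $3+2\sqrt2$ no subpolynomial one does.

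## 1 Introduction

Adam (Kingma & Ba, 2015) rescales each coordinate by its own recent gradient magnitude. At fixed memory this biases the update, and the bias can cause divergence (Reddi et al., 2018). Larger batches reduce the bias, and we ask how large they must be in high dimension. Let $f=n^{-1}\sum_if_i$ on $\mathbb R^p$ satisfy strong growth,

$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le C\|\nabla f(x)\|^2\quad\text{for all }x.\tag{1}$$

An IID batch of size $s$ then has relative variance at most $\delta=(C-1)/s$.

Our starting point is *Sharp Heterogeneity Barriers for Adam* (Anonymous, 2027), cited below as [SHB]. It proves convergence when $\delta<8\kappa/(\kappa+1)^2-1$, a margin that is positive only below $\kappa_\star=3+2\sqrt2$. Above $\kappa_\star$, and for $\beta_1=\beta_2=0$, it builds cyclic divergent instances with arbitrarily small $\delta$ in unspecified dimension. Its instances with memory and $\delta\to0$ need both $p$ and $\kappa$ of order $1/\delta$. The classical $\ell_1$ argument for sign methods (Bernstein et al., 2018) also points to $\delta\asymp1/p$. Thus at $\kappa=6$ and default memory, the tolerable noise could have been anything from a constant to $1/p$. We show that it is a fractional power of $p$.

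**Contributions.**

- **The exponent** (Section 3). A scalar inequality defines a nondecreasing function $\gamma(\kappa)$. We show that it leaves zero continuously at $\kappa_\star$, stays below one, and find its sharp first-order asymptotics.
- **Convergence** (Section 4). Adam converges in high dimension when $\delta\le p^{-\gamma'}$ with $\gamma'>\gamma(\kappa+)$.
- **Divergence** (Section 5). For $\kappa>\kappa_\star$ and $0<\gamma'<\gamma(\kappa)$, it can diverge with $\delta\le p^{-\gamma'}$, for every admissible memory pair and every batch size.

Table 1: Worst-case thresholds in the setting of Section 2. The third row holds at continuity points of $\gamma$.

| Conditioning | Safe noise level $\delta$ | Batch size at $C=2$ |
|---|---|---|
| $\kappa<\kappa_\star$, $f\in C^2$ [SHB] | at least a constant | $O(1)$ |
| $\kappa=\kappa_\star$ | at least $p^{-o(1)}$ | $p^{o(1)}$ |
| $\kappa>\kappa_\star$ | $p^{-\gamma(\kappa)+o(1)}$ | $p^{\gamma(\kappa)+o(1)}$ |

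**The mechanism.** Noise can reverse a coordinate only when its gradient is tiny. Many such coordinates, oscillating quickly, inject energy at little cost in variance. Bounded conditioning limits their direct influence on the large, slow coordinates, so the energy has to pass through all intermediate time scales. Part of it is lost at each scale, and these losses multiply to a power law.

## 2 Setup

An *instance* is a finite sum satisfying (1) in which every $\nabla f_i$ is globally Lipschitz and $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Its condition number is $L/\mu$.

**Adam.** Fix an *admissible* pair $0\le\beta_1\le\beta_2<1$, a constant $\epsilon>0$, and steps $\eta_k=\eta_1k^{-a}$ with $\eta_1>0$ and $0<a\le1$. Let $G_k$ be the sampled gradient at $x_{k-1}$. From $m_0=v_0=0$, coordinatewise,

$$m_k=\beta_1m_{k-1}+(1-\beta_1)G_k,\quad v_k=\beta_2v_{k-1}+(1-\beta_2)G_k^2,\quad x_k=x_{k-1}-\frac{\eta_km_k}{\sqrt{v_k}+\epsilon}.$$

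Bias correction may be on or off.

**Protocols.** Under *IID sampling*, $G_k$ averages $s$ independent uniform components. Under *epoch orders*, each epoch visits the components once in some order, and $s=1$. This covers cyclic order and reshuffling. The *noise level* is $\delta=(C-1)/s$.

**Relay pairs.** For periodic functions, $\mathbb E$ denotes the mean over a period. A *relay pair* $(x,g)$ consists of real functions with a common period, $x$ Lipschitz and $g$ piecewise Lipschitz, such that almost everywhere

$$|\dot x|\le1,\qquad \dot x=-\operatorname{sgn}g\ \text{ where }g\ne0.$$

It models one coordinate of sign descent. For $0<\alpha<1$ define

$$D^\pm h(t)=\int_0^\infty\frac{h(t)-h(t\pm\tau)}{\tau^{1+\alpha}}\,d\tau,\qquad [h]^2=\int_0^\infty\frac{\mathbb E|h(\cdot+\tau)-h|^2}{\tau^{1+\alpha}}\,d\tau .$$

The operators $D^+$ and $D^-$ are adjoint, and $\mathbb E[hD^\pm h]=\frac12[h]^2$.

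## 3 The exponent

Call $\alpha\in(0,1)$ *$\kappa$-dissipative* if there are $u,v>0$ with $u+v=\sqrt\kappa+1/\sqrt\kappa$ and $uv\ge1$ such that

$$\mathbb E\big[g\,(uD^-+vD^+)x\big]\le[g]\,[x]\quad\text{for every relay pair}.\tag{2}$$

Let $\alpha_*(\kappa)$ be the infimum of such $\alpha$, and put

$$\gamma(\kappa)=\frac{\alpha_*(\kappa)}{2-\alpha_*(\kappa)}.$$

**Theorem 1** (Shape of the exponent). *The function $\gamma$ is nondecreasing, vanishes on $[1,\kappa_\star]$, and tends to zero as $\kappa\downarrow\kappa_\star$. For $\kappa>\kappa_\star$,*

$$0<\gamma(\kappa)\le1-\frac2{\log_2(64\kappa)},$$

*and as $\kappa\to\infty$,*

$$\gamma(\kappa)=1-\frac2{\log_2\kappa+O(\log\log\kappa)}.$$

*Proof idea.* Where $g>0$ the coordinate is descending, so a positive $D^-x$ must come from an earlier ascent. For $\alpha$ near one, that ascent must last about $2^{1/(1-\alpha)}$ times longer than the descent. A slow triangle wave with many brief reversals attains this ratio (Appendix D). □

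## 4 Convergence with sublinear batches

**Theorem 2** (Convergence). *Let $1\le\kappa_0<\kappa$ and let $\alpha$ be $\kappa$-dissipative. There is $c=c(\kappa_0,\kappa,\alpha)>0$ such that, on every instance in dimension $p$ with condition number at most $\kappa_0$ and*

$$\delta\le c\,p^{-\alpha/(2-\alpha)},$$

*Adam converges to the minimizer from every initial point. This holds for every sequence of epoch orders, and almost surely under IID sampling.*

For example, at condition number $100$ and $C=2$, a batch size $O(p^{0.85})$ suffices.

*Proof idea.* On a closed loop, convexity gives a lower bound on a quadratic form that (2) bounds above, coordinate by coordinate, up to noise terms. Comparing the two controls the gradient by the $\ell_{2-\alpha}$ norm of the noise, with no dimension factor. This replaces the usual $\ell_1$ norm (Appendix B). □

## 5 Divergence at the same exponent

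**Theorem 3** (Divergence). *Let $\kappa>\kappa_\star$ and $0<\gamma'<\gamma(\kappa)$. For every $p\ge p_0(\kappa,\gamma',\beta_1,\beta_2)$ and every $s\ge1$, there is an instance in dimension $p$ with condition number at most $\kappa$ and $C\le1+sp^{-\gamma'}$, and a curve $\Gamma$, such that Adam from $x_0=\Gamma(R)$ behaves as follows.*

1. *Under IID batches of size $s$, the probability that $\|x_k\|\to\infty$ tends to one as $R\to\infty$. For $s=1$ the same holds under random reshuffling.*
2. *For $s=1$ and any fixed sequence of epoch orders, $\|x_k\|\to\infty$ for all large $R$.*

**Construction.** For $\alpha<\alpha_*(\kappa)$ we superpose relay pairs that violate (2), using about $k^{2-\alpha}$ coordinates of amplitude $1/k$ in each octave of frequencies $k\le K$. Together with a layer of noise-driven coordinates of amplitude $1/K$, they form an expanding spiral whose gradients extend to a convex function. The dimension is about $K^{2-\alpha}$ and the noise level is $O(K^{-\alpha})$. Rare large samples keep Adam near the spiral (Appendix C).

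For a fixed protocol, let $\delta_*(p,\kappa)$ be the supremum of noise levels that guarantee almost sure convergence, from every start, on all instances with condition number at most $\kappa$. Let $s_*(p,\kappa)$ be the least batch size from which on IID Adam has this guarantee for $C=2$.

**Corollary 1** (The dimension law). *For $\kappa>\kappa_\star$, every limit point as $p\to\infty$ of*

$$\frac{\log s_*(p,\kappa)}{\log p}\qquad\text{or}\qquad\frac{\log(1/\delta_*(p,\kappa))}{\log p}$$

*lies in $[\gamma(\kappa),\gamma(\kappa+)]\subset(0,1)$. Both ratios therefore converge to $\gamma(\kappa)$ for all but countably many such $\kappa$.*

*Proof.* Apply Theorem 3 at $\kappa$, and Theorem 2 with a dissipativity parameter decreasing to $\kappa$. A monotone function has countably many jumps. □

## 6 Related work

**Adam.** Zhang et al. (2022; 2026) obtain convergence by raising $\beta_2$ after the problem is fixed. We fix the memory and let the dimension grow. The question and the constant $\kappa_\star$ come from [SHB], as do the moment identity and centered Cauchy–Schwarz step in Lemma 1. Its memoryless example already chains faster and faster layers, and our base waveform is the leading term of that chain. Xie & Li (2024) bound Adam's average update by logarithmic telescoping. Stability through rescaled limits follows Borkar & Meyn (2000).

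**Sign methods.** The noise is measured in $\ell_1$ in the analysis of Bernstein et al. (2018) and the batch rules of Naganuma et al. (2026); Tao et al. (2026) prove $\ell_1$ lower bounds. Our convergence proof shows that bounded conditioning permits a strictly larger norm index. The self-improvement is analogous to that of Meyers (1963) for elliptic equations.

**Multipliers and interpolation.** The convexity inequality we use is that of Zames & Falb (1968), brought to optimization by Lessard et al. (2016). For linear systems, Kharitenko & Scherer (2022) prove it exact after lifting the dimension, using time-shifted copies of a signal. Goujaud et al. (2023) symmetrize cycles similarly. Here the system is a relay, and the size of the lift is what must be determined. We also use convex interpolation (Taylor et al., 2017), a Calderón–Zygmund stopping time, and corrugations in the manner of Nash (1954).

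## 7 Conclusion

Beyond $\kappa_\star$, the worst-case batch size of fixed-memory Adam is polynomial but sublinear in the dimension, with an exponent set by conditioning alone. The divergent instances use chosen starting points, an average that need not be quadratic, and nonconvex components with large smoothness constants. We do not determine the exponent for quadratic or convex components, and we do not know whether $\gamma$ has jumps above $\kappa_\star$.

## REFERENCES

Anonymous. Sharp heterogeneity barriers for Adam: Basis-aware convergence and high-dimensional divergence. Under review at *ICLR*, 2027.

J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

V. Borkar and S. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.*, 2000.

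B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

A. Kharitenko and C. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992, 2022.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 1963.

H. Naganuma et al. Adaptive batch sizes using non-Euclidean gradient noise scales for stochastic sign and spectral descent. arXiv:2602.03001, 2026.

J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.*, 1954.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

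H. Tao, D. Yu, and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. *ICML*, 2024.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

Y. Zhang, C. Chen, N. Shi, R. Sun, and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## GUIDE TO THE PROOFS

Appendix A describes rescaled limits of the iterates. Appendices B, C and D prove Theorems 2, 3 and 1, respectively. Auxiliary notation is local to each proof. The minimizer is $0$ and $f(0)=0$.

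We use an equivalent form of (2). For a pair $(x,g)$ put

$$P=g-x,\quad Q=\kappa x-g,\quad b(\tau)=\mathbb E\big[P\,(Q-Q(\cdot+\tau))\big],\quad I_\alpha^\pm=\int_0^\infty\frac{b(\pm\tau)}{\tau^{1+\alpha}}\,d\tau .$$

For $\theta\in[0,1]$, expansion gives

$$B(x,g):=\theta I^-_\alpha+(1-\theta)I^+_\alpha=\sqrt\kappa\,\mathbb E[g(uD^-+vD^+)x]-\tfrac12[g]^2-\tfrac\kappa2[x]^2,\tag{3}$$

where $\sqrt\kappa\,(u,v)=\theta(\kappa,1)+(1-\theta)(1,\kappa)$. These are exactly the pairs $(u,v)$ allowed in (2). Multiplying $g$ by a positive constant preserves relay pairs. Hence $\alpha$ is $\kappa$-dissipative if and only if, for some $\theta$, $B\le0$ on all relay pairs.

## A LIMIT PATHS OF ADAM

A *label* $\omega$ is an index, or an $s$-tuple of indices. Let $f_\omega$ be its loss and $\mathbb E_\omega$ the uniform average over the label set $\Omega$. Put $t_k=\sum_{i\le k}\eta_i$, and interpolate $x(t_k)=x_k$ linearly.

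Call a label sequence *balanced* if, for each $\omega$,

$$\sum_{k_1<k\le k_2}\eta_k\big(\mathbf 1[\omega_k=\omega]-|\Omega|^{-1}\big)\to0\quad(k_1\to\infty),$$

uniformly over $t_{k_2}-t_{k_1}\le1$. Epoch orders are balanced by Abel summation. For IID labels, Hoeffding's inequality bounds the probability of a fixed deviation by $2\exp(-ck_1^a)$, and there are $O(k_1)$ choices of $k_2$. So they are balanced almost surely. From now on, fix an instance and a balanced sequence.

Let $W_k$ be the moving average of $G_k^2$ with parameter $\beta_1$. Then $m_k^2\le W_k\le\frac{1-\beta_1}{1-\beta_2}v_k$, so the raw direction $U_k=m_k/(\sqrt{v_k}+\epsilon)$ is bounded. Bias correction changes it by $O(\beta_2^k)$, which does not affect the limits below.

Take a sequence of runs, possibly from different starts, with times $T_\ell$ and scales $R_\ell$ such that

$$\inf R_\ell>0,\qquad T_\ell+R_\ell\to\infty,\qquad\|x(T_\ell)\|=O(R_\ell).$$

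By (1), $\nabla f_i(0)=0$. By Arzelà–Ascoli, along a subsequence the paths $x(T_\ell+R_\ell t)/R_\ell$ converge locally uniformly to a *limit path* $y(t)$. Also $\epsilon/R_\ell\to\bar\epsilon$, and $f_i(R_\ell\,\cdot)/R_\ell^2$ converges in $C^1_{\rm loc}$ to an instance with the same constants. Write $g=\nabla f(y)$ and $G_\omega=\nabla f_\omega(y)$ for that limit instance.

**Lemma 1** (Limit paths). *For almost every $t$ and every $j$,*

$$|\dot y_j|\le1,\qquad g_j+(|g_j|+\bar\epsilon)\dot y_j=\xi_j,\qquad\text{with }\ \|\xi\|\le\sqrt\delta\,\|g\|.\tag{4}$$

*If $\bar\epsilon=0$, then for all real $A\ne0$,*

$$|\dot y_j+\operatorname{sgn}A|\le c_\beta\,\mathbb E_\omega|G_{\omega,j}/A-1|^{1/4},\tag{5}$$

*where $c_\beta$ depends only on $\beta_1,\beta_2$.*

*Proof.* Drop $j$, and set $G_k=v_k=0$ for $k\le0$. Regard sequences in $k$ as step functions of rescaled time. Write $\langle\cdot\rangle$ for weak-* limits on bounded intervals, along a subsequence. Then $\langle U\rangle=-\dot y$. For $0\le\beta<1$ and continuous $h$ of polynomial growth,

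$$\Big\langle(1-\beta)\sum_{l\ge0}\beta^lh(G_{k-l}/R_\ell)\Big\rangle=\mathbb E_\omega h(G_\omega).\tag{6}$$

For each fixed lag this follows from balance and uniform continuity, because the differences $\eta_k-\eta_{k+l}$ telescope to $o(R_\ell)$. The bound $|G_{k-l}|/R_\ell=O(1+l)$ controls the tail.

*Speed.* Put $V_k=v_k+\epsilon^2$ and $\vartheta=(\beta_2-\beta_1)/(1-\beta_2)$. Eliminating $G_k^2$ from the two recursions gives

$$W_k-v_k=\vartheta(1-\beta_1)\sum_{l\ge1}\beta_1^{l-1}(V_k-V_{k-l}).$$

Since $1-V_{k-l}/V_k\le\log(V_k/V_{k-l})$,

$$U_k^2\le\frac{W_k+\epsilon^2}{V_k}\le1+\vartheta(\Lambda_k-\Lambda_{k-1}),\qquad\Lambda_k=\sum_{l\ge0}\beta_1^l\log\frac{V_{k-l}}{\epsilon^2}.$$

On a bounded rescaled interval, $0\le\Lambda_k=O(\log(2+R_\ell))$. Abel summation against the decreasing steps shows that the last term contributes $o(R_\ell)$. Hence $\langle U^2\rangle\le1$.

*Drift.* Put $M=m_k/R_\ell$, $Z=\sqrt{v_k}/R_\ell$ and $\sigma^2=\mathbb E_\omega(G_\omega-g)^2$. By (6) and Jensen's inequality, $\langle M\rangle=g$, $\langle Z^2\rangle=g^2+\sigma^2$ and $\langle Z\rangle\ge|g|$. Thus $\langle(Z-|g|)^2\rangle\le\sigma^2$. The identity $M=U(Z+\epsilon/R_\ell)$ gives $\xi=\langle U(Z-|g|)\rangle$, so $|\xi|\le\sigma$. Summing over coordinates proves (4).

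The same identity and boundedness of $U$ give

$$|U-\operatorname{sgn}A|\lesssim\Big(\frac{|M-A|+|Z-|A||+\epsilon/R_\ell}{|A|}\Big)^{1/4}.$$

By the triangle inequality in weighted $\ell_1$ and $\ell_2$, both $|M-A|^{1/4}$ and $|Z-|A||^{1/4}$ are at most $\sum_l\beta_2^{l/8}|G_{k-l}/R_\ell-A|^{1/4}$. Now (6) proves (5) for rational $A$, and continuity extends it. □

## B CONVERGENCE

Fix a $\kappa$-dissipative $\alpha$ and its form $B$. Put $r=2-\alpha$ and $r'=r/(r-1)$. Implicit constants in B.1 and B.2 do not depend on the dimension or the period.

### B.1 A robust scalar inequality

Let $\mathcal Dx(t)=\int_{\mathbb R}|x(t+\tau)-x(t)||\tau|^{-1-\alpha}d\tau$, and let $X(t)$ be the same integral with the increment squared. Suppose $|\dot x|\le4$. Splitting at $|\tau|=R$ gives $\mathcal Dx\lesssim R^{1-\alpha}+R^{-\alpha/2}X^{1/2}$. Taking $R=X^{1/r}$, or instead splitting at a fixed $R$ in $L^2$, yields

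$$\mathbb E(\mathcal Dx)^{r'}\lesssim[x]^2,\qquad\|\mathcal Dx\|_{L^2}\lesssim R^{1-\alpha}\|\dot x\|_{L^2}+R^{-\alpha/2}[x].\tag{7}$$

**Lemma 2** (Approximate relays). *Let $x,g$ have a common period, with $x$ 1-Lipschitz and $g$ piecewise Lipschitz. Define the defect $d=|g|+g\dot x\ge0$. Then*

$$\mathbb E|g|^r\lesssim[x]^2+[g]^2+\mathbb Ed^r,\tag{8}$$

*and this does not use dissipativity. Moreover, for every $\zeta>0$,*

$$B(x,g)\le\zeta([x]^2+[g]^2)+c_\zeta\mathbb Ed^r.\tag{9}$$

*Proof.* Suppose $g(t)=a>0$; the other sign is symmetric. Distinguishing whether $g(t')\ge a/2$ gives

$$1+\dot x(t')\le8|g(t')-a|^2/a^2+2d(t')/a.$$

Integrate over $[t,t+\tau]$ for $\tau\in[a/2,a]$. At least one of the following holds:

- $|x(t+\tau)-x(t)|\ge a/6$ for all these $\tau$;
- $\int_0^a|g(t+\tau)-g(t)|^2d\tau\ge a^3/48$;
- the maximal function of $d$ at $t$ is at least $a/12$.

So $a^r$ is bounded by a multiple of $X(t)$, of its analogue for $g$, or of the $r$th power of the maximal function. The Hardy–Littlewood inequality in $L^r$ gives (8).

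For (9), take $\zeta$ small; errors $O(\zeta)$ suffice. Add a positive constant to $d$, to be sent to zero at the end. Call an interval $I$ *light* if $\int_Id\le\zeta|I|^2$.

If the full period, of length $T$, is not light, then $[x]^2\lesssim T^r\le\zeta^{-r}\mathbb Ed^r$. Also $B\le\kappa\mathbb E|g|\mathcal Dx\le\zeta\mathbb E|g|^r+c_\zeta[x]^2$ by (7), and (8) finishes this case.

*Stopping time.* Otherwise, repeatedly bisect each light interval whose halves are both light. This terminates because $d$ is bounded below. Each final interval satisfies $\zeta|I|^2/4\le\int_Id\le\zeta|I|^2$. With $\psi=|I|$ on $I$, Jensen's inequality gives $\mathbb E\psi^r\le(4/\zeta)^r\mathbb Ed^r$. Set

$$\tilde g=\operatorname{sgn}(g)(|g|-\psi)_+,\qquad w=(\dot x+\operatorname{sgn}g)\mathbf 1[\tilde g\ne0].$$

Since $|w|\le d/\psi$, the mean $w_I$ of $w$ on $I$ has $|w_I|\le\zeta$. Let $z$ vanish at the endpoints of each $I$, with $\dot z=w-w_I$, and put $\tilde x=x-z$. Then $|\dot{\tilde x}|\le1+\zeta$, and $|\dot{\tilde x}+\operatorname{sgn}\tilde g|\le\zeta$ where $\tilde g\ne0$.

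We have $|z|\le\psi$ and $|\dot z|\le3$. Separate pairs of times in one interval from pairs in different intervals, and use $\int_I\int_{I^c}|t-t'|^{-1-\alpha}\lesssim|I|^{1-\alpha}$. This gives

$$[\psi]^2+[z]^2\lesssim T^{-1}\sum_I|I|^{3-\alpha}=\mathbb E\psi^r.$$

*Time change.* Use a new time whose derivative is $|\dot{\tilde x}|$ on $\{\tilde g\ne0\}$ and $1+\zeta$ elsewhere. This turns $(\tilde x,\tilde g)$ into a relay pair. It multiplies the kernels of the double integrals in (3) by $1+O(\zeta)$. Dissipativity and (7) therefore give

$$B(\tilde x,\tilde g)\lesssim\zeta\big([\tilde x]^2+[\tilde g]^2+\mathbb E|g|^r\big).$$

Finally, $[\tilde g]\le[g]+[\psi]$, $[\tilde x]\le[x]+[z]$, and

$$B(x,g)-B(\tilde x,\tilde g)\le\kappa\mathbb E[\psi\mathcal Dx+|g|\mathcal Dz]+\tfrac12([\tilde g]^2-[g]^2)+\tfrac\kappa2([\tilde x]^2-[x]^2).$$

Young's inequality, (7) and (8) prove (9). □

### B.2 A dimension-free loop inequality

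**Proposition 1.** *Let $f$ have curvature bounds $1<\mu\le L<\kappa$. Let $x$ be a periodic Lipschitz curve in $\mathbb R^p$ with $|\dot x_j|\le1$. For $\bar\epsilon\ge0$ put $g=\nabla f(x)$ and $\xi_j=g_j+(|g_j|+\bar\epsilon)\dot x_j$. For every $\zeta>0$,*

$$\mathbb E\|g\|_2^r\le c_\zeta\,\mathbb E\|\xi\|_r^r+\zeta\bar\epsilon^{\,r},$$

*where $c_\zeta$ depends only on $\zeta,\alpha,\mu,L,\kappa$.*

*Proof.* Put $N=\sum_j[x_j]^2$ and $\Xi=\mathbb E\|\xi\|_r^r$. Note that $\sum_j[g_j]^2\le\kappa^2N$.

*Convexity.* Let $\Delta$ denote the increment from $t$ to $t+\tau$. Let $\mathcal B$ be the corresponding Bregman divergence of $f-\frac12\|\cdot\|^2$, whose gradient is $P$. Periodicity gives

$$-\mathbb E\langle P,\Delta Q\rangle=(\kappa-1)\mathbb E\mathcal B-\tfrac12\mathbb E\|\Delta P\|^2\ge(\kappa-L)\mathbb E\mathcal B\gtrsim\mathbb E\|\Delta x\|^2.$$

Here we used $\|\Delta P\|^2\le2(L-1)\mathcal B$ and $\mathcal B\ge\frac{\mu-1}2\|\Delta x\|^2$. Integrating in $\tau$,

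$$\sum_jB(x_j,g_j)\gtrsim N.\tag{10}$$

*Energy.* Since $\mathbb E\langle g,\dot x\rangle=0$, we have $\bar\epsilon\,\mathbb E\|\dot x\|^2\le\mathbb E\sum_j|\dot x_j\xi_j|$. Multiply by $\bar\epsilon^{\,r-1}$ and use Young's inequality with $|\dot x_j|^{r'}\le\dot x_j^2$. This gives

$$\bar\epsilon^{\,r}\,\mathbb E\|\dot x\|^2\le\Xi.\tag{11}$$

*Removing the regularizer.* For $J\ge1$ let $h_j=\operatorname{sgn}(g_j)(|g_j|-J\bar\epsilon)_+$, so $[h_j]\le[g_j]$. Let $d_j$ be the defect of $(x_j,h_j)$. The definition of $\xi_j$ gives

$$|g_j-h_j|\le2J(\bar\epsilon|\dot x_j|+|\xi_j|),\qquad d_j\le|\xi_j|+|h_j|/J.$$

For large $J$, (8) yields $\mathbb E\|h\|_r^r\lesssim N+\Xi$. Then (9), with a parameter $\zeta_1$, yields

$$\sum_jB(x_j,h_j)\lesssim\zeta_1N+c_{\zeta_1}(\Xi+J^{-r}N).$$

Also $B(x_j,g_j)\le B(x_j,h_j)+\kappa\mathbb E|g_j-h_j|\mathcal Dx_j$. Use (7), with $R=\bar\epsilon$ when $\bar\epsilon>0$, together with (11) and Young's inequality. The last terms then sum to at most $\zeta_1N+c_{\zeta_1,J}\Xi$.

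Choose $\zeta_1$ small and then $J$ large. Comparison with (10) gives $N\lesssim\Xi$, hence $\mathbb E\|h\|_r^r\lesssim\Xi$. To conclude, combine

$$\|g\|_2\le\|h\|_r+2J\|\xi\|_r+2J\bar\epsilon\|\dot x\|_2$$

with (11) and the bound $\|\dot x\|_2^r\le\zeta_2+c_{\zeta_2}\|\dot x\|_2^2$ for small $\zeta_2$. □

### B.3 Proof of Theorem 2

Multiply the losses and $\epsilon$ by a common factor so that $1<\mu\le L<\kappa$, with $\mu,L$ determined by $\kappa_0,\kappa$. This does not change the iterates.

*Far from the minimizer.* Let $y$ be a limit path with $\|y(0)\|=1$ and $\bar\epsilon\le2\kappa$. Suppose $\|y\|\ge1/2$ on $[0,T]$. Continue from $y(T)$ by a solution of (4) with $\xi=0$, up to the first time $T_1\ge T$ at which $\|y\|\le1$. For $\bar\epsilon>0$ this continuation solves an ODE, and for $\bar\epsilon=0$ it is a limit of such solutions. Along it $\dot f\le-\|g\|^2/(\|g\|+\bar\epsilon)$, so $T_1<\infty$. Close the loop by a segment to $y(0)$, traversed in time $2$.

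Since $2/r-1=\alpha/(2-\alpha)$, on $[0,T_1]$ we have

$$\|\xi\|_r\le p^{1/r-1/2}\sqrt\delta\,\|g\|\le\sqrt c\,\|g\|.$$

Apply Proposition 1 with $\zeta=(2\kappa)^{-r}/16$, and choose $c\le1/16$ with $c_\zeta c^{r/2}\le1/2$. As $\|g\|\ge1/2$ on $[0,T_1]$,

$$\frac{T_1}8\le\frac12\int_0^{T_1}\|g\|^r\le O_p(1)+\frac{T_1}{16}.$$

Thus all these limit paths reach radius $1/2$ within a common time.

By compactness, for all late $T$, if $R=\|x(T)\|\ge\epsilon/(2\kappa)$, the run later reaches radius $3R/4$. Hence it enters the ball of radius $\epsilon/(2\kappa)$ at arbitrarily late times.

*Near the minimizer.* That ball lies in $S=\{f\le\epsilon^2/(2\kappa)\}$, where $\|g\|\le\epsilon$. For limit paths at scale one, (4) gives on $S$

$$-\dot f=\sum_j\frac{g_j(g_j-\xi_j)}{|g_j|+\epsilon}\ge\Big(\frac12-\sqrt\delta\Big)\frac{\|g\|^2}\epsilon\ge\frac f{2\epsilon}.$$

By compactness, $f(x(T+t))\le e^{-t/(2\epsilon)}f(x(T))+o(1)$ as $T\to\infty$, uniformly for $t\in[0,1]$ and $x(T)\in S$. Iterating from a late entry proves $f(x(t))\to0$. □

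## C DIVERGENCE

Let $\kappa>\kappa_\star$.

### C.1 A profile that is positive at every lag

**Smoothing.** Relay pairs can be approximated by smooth ones. Cut $g$ off near its jumps and soft-threshold it at a small level. Then mollify both $x$ and $g$ on a finer scale, which preserves the relay property. The approximations converge in $L^2$ and have uniformly bounded variation. So $b(\tau)$ converges, with $|b(\tau)|\lesssim\min(1,|\tau|)$, and every $I_z^\pm$ converges. Rescaling time and amplitude together, and adding a constant to $x$, we may assume period one and $\mathbb Ex=0$.

**The base pair.** Take a centered triangle wave $x$ of unit speed and $g=\frac{\kappa+1}2x\,\mathbf 1[x\dot x<0]$. Then

$$\mathbb E[PQ]=\operatorname{Cov}(P,Q)=\big((\kappa+1)^2/8-\kappa\big)\mathbb Ex^2>0.$$

Let pair $1$ be a smooth approximation with both quantities positive. The mean of $b_1$ is $\operatorname{Cov}(P_1,Q_1)$. Integration by parts gives, uniformly for $0<z\le1/2$ and $v\ge0$,

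$$\max(1,v)^z\int_v^\infty\frac{b_1(\pm\tau)}{\tau^{1+z}}d\tau\ge\frac{\operatorname{Cov}(P_1,Q_1)}z-O(1).\tag{12}$$

Taking $v=0$ shows that $\alpha_*(\kappa)>0$.

Fix $0<\alpha<\alpha_*(\kappa)$, and a small $z_0<\alpha$ for which the right side of (12) is at least one. No $z\in[z_0,\alpha]$ is dissipative. By separation in $\mathbb R^2$, the convex cone generated by the vectors $(I_z^+,I_z^-)$ meets the open positive quadrant. A partition of unity therefore gives finitely many smooth pairs $(x_l,g_l)$ and Lipschitz weights $\lambda_l\ge0$ with

$$\sum_l\lambda_l(z)I_z^\pm(x_l,g_l)>0\ \text{ on }[z_0,\alpha],\qquad\lambda(z_0)=(1,0,\dots,0).\tag{13}$$

We let the exponent rise slowly with the log-frequency $y\ge0$:

$$z(y)=\min(z_0+\zeta y,\alpha),\qquad W(y)=e^{-\int_0^yz},\qquad W_l(y)=W(y)\lambda_l(z(y)).$$

Put $y_\tau=\max(0,-\log|\tau|)$. With $c=\min(z_0,1-\alpha)$,

$$W(y)\min(1,e^y|\tau|)\le W(y_\tau)e^{-c|y-y_\tau|}.\tag{14}$$

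**Lemma 3.** *For small $\zeta>0$, $\sum_l\mathbb E[P_lQ_l]\int_0^\infty W_l>0$, and*

$$S(\tau):=\sum_l\int_0^\infty W_l(y)\,b_l(e^y\tau)\,dy\gtrsim W(y_\tau)\quad\text{for all }\tau\ne0.$$

*Proof.* The first expression tends to $\mathbb E[P_1Q_1]/z_0$ as $\zeta\to0$. By (14), freezing $z(y)$ at $z=z(y_\tau)$ changes $S(\tau)/W(y_\tau)$ by $o(1)$, uniformly in $\tau$. The frozen value is

$$\max(1,|\tau|)^z\sum_l\lambda_l(z)\int_{|\tau|}^\infty b_l(u\operatorname{sgn}\tau)\,u^{-1-z}du.$$

If $y_\tau\le\zeta^{-1/2}$, we may freeze at $z_0$ instead, and (12) applies. Otherwise $\tau\to0$ uniformly, and (13) applies. □

Fix such a $\zeta$. Then $W(y)\asymp e^{-\alpha y}$.

### C.2 A convex function with an expanding spiral

**Proposition 2.** *Fix $0<\varsigma<1$. For large $K$ there are $N\asymp K^\varsigma$, $p\lesssim NK^{2-\alpha}$, a 1-strongly convex $f$ on $\mathbb R^p$ with $\kappa$-Lipschitz gradient and minimizer $0$, and smooth curves $\Gamma(t)$ and $\hat g(t)=\nabla f(\Gamma(t))$, $t>0$. The coordinates split into a cascade $\mathcal C$ and drivers $\mathcal R$, and:*

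1. *$\|\Gamma(t)\|/t\asymp\sqrt N$ is constant, and $\|\hat g_{\mathcal C}(t)\|\gtrsim\sqrt N\,t$. For each fixed $i$, $\|\Gamma^{(i)}\|+\|\hat g^{(i)}\|\le K^{O(1)}t^{1-i}$.*
2. *For $j\in\mathcal C$, $|\Gamma_j'|\le1+\nu$, and $|\Gamma'_j+\operatorname{sgn}\hat g_j|\le\nu$ whenever $|\hat g_j|>\nu t$. Here $\nu$ decays faster than every power of $K$.*
3. *For $j\in\mathcal R$, $|\Gamma_j'|\le1/2$ and $|\hat g_j|\le t/K$.*

*Proof.* We build bounded curves $X(\theta),G(\theta)$ and, for a small constant $\rho$, set

$$t=e^{\rho\theta}/\rho,\qquad\Gamma(t)=e^{\rho\theta}X(\theta),\qquad\hat g(t)=e^{\rho\theta}G(\theta).$$

Write $P=G-X$ and $Q=\kappa X-G$.

*Step 1: the cascade.* Let $D=\lceil K^\varsigma\rceil$. Let $U_l,G_l$ be the Fourier partial sums of degree $D$ of $\dot x_l,g_l$. By smoothness, their uniform error $\nu$ decays faster than every power of $K$.

Take a mesh $\Delta\le1$, the integer $N_0=\lceil\Delta^{-2}\rceil$, and frequencies $k_i=e^{i\Delta}\le K$, $i\ge0$. Let $X_{il}$ be the periodic solution of $X'+(\rho/k_i)X=U_l$. For each $i,l$, and each of $2D+1$ equally spaced phases $\phi$, include $n_{il}=\lceil N_0\Delta W_l(i\Delta)k_i^2\rceil$ coordinates

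$$X_j(\theta)=k_i^{-1}X_{il}(k_i\theta+\phi),\qquad G_j(\theta)=k_i^{-1}G_l(k_i\theta+\phi).$$

Then $\Gamma_j'=U_l(k_i\theta+\phi)$, which proves item 2. With $N=N_0(2D+1)$, there are $O(NK^{2-\alpha})$ coordinates.

The phases average products of these polynomials exactly. Hence all norms are constant in $\theta$, and so is $\mathsf c(\tau)=\langle P(\theta),Q(\theta+\tau)\rangle$. If $b_{il}$ is the function $b$ of $(X_{il},G_l)$, then

$$S_K(\tau):=\frac{\mathsf c(0)-\mathsf c(\tau)}N=\sum_{i,l}\frac{n_{il}}{N_0k_i^2}\,b_{il}(k_i\tau).$$

Comparing Fourier coefficients gives $\|X_{il}-x_l\|_{H^1}+\|G_l-g_l\|_{H^1}\lesssim\rho+o(1)$. Therefore $|b_{il}-b_l|(u)\lesssim(\rho+o(1))\min(1,|u|)$.

By Lemma 3, there are $c_1,c_2>0$ with $\mathsf c(0)\ge c_1N$ and $\|P\|\|Q\|\le c_2N$, for all small $\rho,\Delta$ and large $K$. We choose the constants in this order.

- Choose $\rho<1$ so that replacing $b_{il}$ by $b_l$ costs at most $S(\tau)/4$. Lemma 3 and (14) allow this uniformly in $\Delta$.
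- Choose $T_*\ge1$ with $\cosh(\rho T_*)\ge2c_2/c_1$.
- Choose $\Delta$ so that rounding, and replacing $S$ by its infinite Riemann sum, cost at most $S(\tau)/4$ for $0<|\tau|\le T_*$. This is possible because the integrands, divided by $W(y_\tau)$, are dominated by (14) and are locally equicontinuous in $y-y_\tau$.

The omitted frequencies above $K$ contribute $O(K^{-\alpha})$. Thus $S_K\ge-O(K^{-\alpha})$ on $[-T_*,T_*]$. Summing geometric series gives $|S_K'|\lesssim K^{1-\alpha}$ and $|S_K''|\lesssim K^{2-\alpha}$. Since $S_K(0)=0$,

$$S_K(\tau)-S_K'(0)\frac{\sin K\tau}K\ge-O(K^{-\alpha})\min(1,K^2\tau^2),\qquad|\tau|\le T_*.\tag{15}$$

*Step 2: the drivers.* Identify a coordinate plane with $\mathbb C$. A driver is

$$X=ae^{\mathrm ik\theta},\qquad G=\Big(\frac{\kappa+1}2+\mathrm i\sigma\frac{\kappa-1}2\Big)X,$$

with $a\le1/(4\kappa K)$, $0<k\le K$ and $\sigma\in\{0,\pm1\}$. It satisfies item 3. Put $A=a^2(\kappa-1)^2/4$. The driver adds $A(1-\cos k\tau)$ to $\mathsf c(0)-\mathsf c(\tau)$ when $\sigma=0$, and $-2\sigma A\sin k\tau$ otherwise.

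Use $O(NK^{2-\alpha})$ drivers with $k=K$ and $\sigma\ne0$ to add exactly $-NS_K'(0)\sin(K\tau)/K$. Next consider the frequencies $k=\pi h/T_*\le K$, for positive integers $h$. By the Dirichlet kernel bound, their average of $1-\cos k\tau$ is $\gtrsim\min(1,K^2\tau^2)$ on $[-T_*,T_*]$. So $O(NK^{2-\alpha})$ drivers with $\sigma=0$ cover the deficit in (15).

Now $\mathsf c(\tau)\le\mathsf c(0)$ for $|\tau|\le T_*$. The drivers change $\mathsf c(0)$, $\|P\|^2$ and $\|Q\|^2$ by $o(N)$. The choice of $T_*$ therefore gives

$$\mathsf c(\tau)\le\mathsf c(0)\cosh(\rho\tau)\quad\text{for all }\tau\in\mathbb R.\tag{16}$$

Item 1 follows from the formulas for the coordinates.

*Step 3: interpolation.* Put $P_\theta=e^{\rho\theta}P(\theta)$, $Q_\theta=e^{\rho\theta}Q(\theta)$ and $\Phi_\theta=\frac12\mathsf c(0)e^{2\rho\theta}$. Inequality (16) says exactly that $\Phi_{\theta'}\ge\Phi_\theta+\langle P_\theta,Q_{\theta'}-Q_\theta\rangle$. So the convex function

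$$\Phi(q)=\sup_\theta\{\Phi_\theta+\langle P_\theta,q-Q_\theta\rangle\}$$

has subgradient $P_\theta$ at $Q_\theta$. Its Moreau envelope $\Psi(y)=\min_q\{\Phi(q)+\frac12\|y-q\|^2\}$ is convex with 1-Lipschitz gradient, and $\nabla\Psi(P_\theta+Q_\theta)=P_\theta$. Since $P_\theta+Q_\theta=(\kappa-1)\Gamma$, the function

$$f(x)=\tfrac12\|x\|^2+\Psi((\kappa-1)x)/(\kappa-1)$$

has the required curvature and satisfies $\nabla f(\Gamma)=\hat g$. Letting $t\to0$ gives $\nabla f(0)=0$. □

### C.3 Components that hold Adam near the spiral

Let $w=K^{-A_0}$ for a sufficiently large constant $A_0$. The exponents in $K^{O(1)}$ below do not depend on $A_0$. For large $K$ we have $\nu\le w^2$.

By item 1, $\Gamma$ is bi-Lipschitz with polynomial constants. If $\|x-\Gamma(t)\|\le3wt$, every nearest parameter lies within $O(wt)$ of $t$. On that range the squared distance is strongly convex in the parameter. So the nearest parameter $\mathsf t(x)$ is unique and smooth, with $\|\nabla\mathsf t\|\le K^{O(1)}$. Put

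$$z(x)=x-\Gamma(\mathsf t(x)),\qquad\mathcal T=\{\|z\|\le w\mathsf t\}.$$

**Steering.** Set $(A_j,M_j)=(4\kappa w,\lceil w^{-3/2}\rceil)$ on $\mathcal C$ and $(A_j,M_j)=(4/K,M)$ on $\mathcal R$. Here the constant integer $M\ge2$ satisfies $4c_\beta M^{-3/4}\le1/2$. Let $\operatorname{sat}:\mathbb R\to[-1,1]$ be smooth and equal to the sign outside $[-1,1]$. On $\mathcal T$ define

$$a_j(x)=A_j\mathsf t\operatorname{sat}\big(z_j/(w^3\mathsf t)\big).$$

Extend it with a smooth cutoff in $\|z\|/(w\mathsf t)$, so that it vanishes outside $\{\|z\|\le2w\mathsf t\}$. For fixed $K$, $\nabla^ia_j=O(\|x\|^{1-i})$ for $i\le2$.

**Turning the steering into gradients.** Let $n=sM\lceil w^{-3/2}\rceil$. Let $\varphi_j$ be the mean-zero, $sM_j$-periodic function with

$$\varphi_j'(y)=1-sM_j\big(1-\operatorname{dist}(y,sM_j\mathbb Z)\big)_+.$$

For every $y$, the sums of $\varphi_j'(y+i)$ and of $\varphi_j(y+i)$ over $1\le i\le n$ vanish. The mean square of $\varphi_j'(y+i)$ is at most $sM_j$. Moreover $\varphi_j'(y+i)=1$ except for a fraction at most $2/(sM_j)$ of the indices.

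Let $(\psi_h)_{h\in\mathbb Z}$ be a smooth dyadic partition of unity on $\mathbb R^p\setminus\{0\}$, with at most two terms nonzero at each point. For small $\lambda>0$ define $f_i(0)=f(0)$ and

$$f_i(x)=f(x)+\sum_j\sum_h\psi_h(x)\,a_j(x)\,\lambda2^h\varphi_j\Big(\frac{x_j}{\lambda2^h}+i\Big).$$

These components average to $f$ and have globally Lipschitz gradients. They satisfy

$$\partial_jf_i=\partial_jf+a_j\sum_h\psi_h\,\varphi_j'\Big(\frac{x_j}{\lambda2^h}+i\Big)+O_{K,s}(\lambda\|x\|).$$

We choose $\lambda$ last, so that the remainder is negligible in the next two estimates.

On the support of the $a_j$ we have $\|\nabla f\|\gtrsim\sqrt N\,\mathsf t$, while the component variance is

$$\lesssim s\,\mathsf t^2\sum_jM_jA_j^2\lesssim s\,\mathsf t^2p\,(w^{1/2}+K^{-2})\lesssim sNK^{-\alpha}\mathsf t^2.$$

Elsewhere it is zero. Hence (1) holds with

$$C-1\lesssim sK^{-\alpha}.\tag{17}$$

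Put $F_j=\partial_jf+a_j$. Up to the remainder, a batch gradient differs from $F_j$ with probability at most $4/M_j$, and its mean absolute difference is $|a_j|$. Hölder's inequality gives

$$\mathbb E_\omega|\partial_jf_\omega/F_j-1|^{1/4}\le4M_j^{-3/4}\quad\text{on }\mathcal T,\text{ whenever }|F_j|\ge A_j\mathsf t/2.\tag{18}$$

### C.4 Proof of Theorem 3

Consider a limit path $y$ with $R_\ell\to\infty$, so that $\bar\epsilon=0$. The estimates above are invariant under rescaling, and the rescaled spirals converge smoothly along a subsequence. We keep the same notation for their limits. In $\mathcal T$ we have $|\partial_jf-\hat g_j(\mathsf t)|\le\kappa w\mathsf t$.

*Transverse motion.* Suppose $z_j\ge w^3\mathsf t$, so $a_j=A_j\mathsf t$. There are three cases.

- If $j\in\mathcal R$, then $F_j\ge A_j\mathsf t/2$. By (5) and (18), $\dot y_j\le-1/2\le\Gamma_j'$.
- If $j\in\mathcal C$ and $\hat g_j\ge-\nu\mathsf t$, then again $F_j\ge A_j\mathsf t/2$. So $\dot y_j\le-1+O(w^{9/8})\le\Gamma_j'+O(w^{9/8})$.
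- If $j\in\mathcal C$ and $\hat g_j<-\nu\mathsf t$, then $\dot y_j\le1\le\Gamma'_j+\nu$.

The case $z_j\le-w^3\mathsf t$ is symmetric. Since $z\perp\Gamma'$,

$$\|z\|\frac{d\|z\|}{dt}=\langle z,\dot y-\Gamma'\rangle\le O(\sqrt p\,w^{9/8})\|z\|+3pw^3\mathsf t.$$

For large $A_0$, this gives $d\|z\|/dt\le w/8$ wherever $\|z\|\ge w\mathsf t/4$.

*Forward motion.* By items 1 and 2, $\langle\hat g_{\mathcal C},\Gamma'\rangle\le-\frac12\|\hat g_{\mathcal C}\|_1$. Define

$$\chi=\hat g_{\mathcal C}/\langle\hat g_{\mathcal C},\Gamma'\rangle,\qquad\Theta=\mathsf t+\langle\chi(\mathsf t),z\rangle.$$

Then $0.9\le\Theta/\mathsf t\le1.1$ on $\mathcal T$. If $j\in\mathcal C$ and $|\hat g_j|\ge7\kappa w\mathsf t$, then $F_j$ has the sign of $\hat g_j$ and (18) applies, so $|\dot y_j-\Gamma_j'|\lesssim w^{9/8}$. For all other $j$, $|\chi_j|\lesssim w$. Hence

$$\dot\Theta=\langle\chi,\dot y\rangle+\langle\chi',z\rangle\dot{\mathsf t}=1+O(K^{O(1)}w)\ge1/2.$$

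*The actual iterates.* Let $H=\|z\|-w\Theta/2$ on $\mathcal T$. The set $\{H\le0\}$ lies in $\{\|z\|\le0.55\,w\mathsf t\}$, and $\dot H\le-w/8$ near $\{H=0\}$. So a limit path starting with $H\le0$ has $H<0$ at all positive times.

By compactness there is $R_0$, depending on the balanced label sequence, with the following property for every run. Suppose $H(x(T))\le0$ and $R=\Theta(x(T))\ge R_0$. Then on $[T,T+R]$ the run stays in $\mathcal T$ with $\Theta\ge R/2$, and it ends with $H\le0$ and $\Theta\ge5R/4$.

By induction, every run from $\Gamma(R)$ with $R\ge R_0$ diverges. Random label sequences are balanced almost surely, so dominated convergence gives the probability statements.

Finally choose $\alpha<\alpha_*(\kappa)$ and $\varsigma$ with $\alpha/(2-\alpha+\varsigma)>\gamma'$. For a given large dimension $p$, take $K$ to be a small multiple of $p^{1/(2-\alpha+\varsigma)}$. Fill the unused coordinates with terms $x_j^2/2$, started at zero. Then (17) gives $C-1\le sp^{-\gamma'}$. □

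## D PROPERTIES OF THE EXPONENT

### D.1 Monotonicity and positivity

The pairs $(u,v)$ satisfying (2) form a convex set. It contains $(1,1)$ by Cauchy–Schwarz. The region $\{u,v>0,\ uv\ge1\}$ is also convex. So dissipativity at $\kappa$ implies it at every smaller $\kappa\ge1$, and $\gamma$ is nondecreasing. Positivity above $\kappa_\star$ was shown after (12).

### D.2 The upper bound

Put $\lambda=1-\alpha$ and assume $\alpha\ge1/2$. Consider a relay pair and a time with $g(t)>0$. Let

$$G(t)=\int_0^\infty|g(t)-g(t-\tau)|^2\tau^{-1-\alpha}d\tau,$$

and define $X(t)$ likewise for $x$. For almost every such $t$, $0<G(t)<\infty$. Define $\ell$ by $\ell^{-\alpha}=G(t)/g(t)^2$.

The part of $[t-\tau,t]$ on which $g\le0$ has measure at most $\tau(\tau/\ell)^\alpha$. Hence

$$x(t)-x(t-\tau)\le\tau\min\{1,\,2(\tau/\ell)^\alpha-1\}.$$

For $R\ge\ell$, lags up to $R$ therefore contribute at most $(R^\lambda-2\alpha\ell^\lambda)/\lambda$ to $D^-x(t)$. This vanishes at $R=(2\alpha)^{1/\lambda}\ell$. The remaining lags contribute at most $(X(t)R^{-\alpha}/\alpha)^{1/2}$. The case $g(t)<0$ is symmetric. Averaging,

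$$\mathbb E[gD^-x]\le c_\alpha[g][x],\qquad c_\alpha^2=2(2\alpha)^{-1/\lambda}\le8\cdot2^{-1/\lambda}.$$

Take $1/\lambda=\log_2(32\kappa)$, so that $c_\alpha\le1/(\sqrt\kappa+1)$. With $(u,v)=(\sqrt\kappa,1/\sqrt\kappa)$, the left side of (2) is at most $((u-v)c_\alpha+v)[g][x]\le[g][x]$. Since

$$\frac\alpha{2-\alpha}=1-\frac2{1+1/\lambda},\tag{19}$$

we obtain $\gamma(\kappa)\le1-2/\log_2(64\kappa)$.

### D.3 The matching lower bound

For $\kappa\ge6$, a dissipative $\alpha$ is at least $\alpha_*(6)>0$. The constants below are uniform on that range. Write

$$S=\tfrac12(D^-+D^+),\qquad A=\tfrac12(D^--D^+),\qquad uD^-+vD^+=(u+v)S+(u-v)A.$$

Let $T$ be the 4-periodic triangle wave with $T(t)=t$ on $[-1,1]$. For $0\le t\le1/2$,

$$ST(t)\ge t/4,\qquad AT(t)\ge2^{-\lambda}(1-\lambda/4)/\lambda.\tag{20}$$

For the first bound, $2T(t)-T(t+\tau)-T(t-\tau)$ is nonnegative and has mean $2t$ over $\tau\in[0,4]$. For the second, $\frac12(T(t+\tau)-T(t-\tau))$ is nonnegative on $[0,2]$, equals $\tau$ on $[0,1/2]$, and changes sign under $\tau\mapsto\tau+2$. The resulting alternating series is at least $\int_0^{1/2}\tau^{-\alpha}(1-\tau/2)d\tau$.

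If $u\le v$, take $x=T$ and let $g$ be a tent on $[3/2,2]$. Reflecting (20) gives $\mathbb E[gAx]\le0$ and $\mathbb E[gSx]\gtrsim[g][x]$. Then (2) forces $\kappa=O(1)$.

If $u>v$, put $\eta=\lambda/4$ and divide $[0,1/2]$ into $N$ equal cells. Mark a central interval of length $h=\eta/(2N)$ in each. Let $z$ vanish outside $[0,1/2]$ in each period, with slope $2\eta-2$ on the marked intervals and $2\eta$ on the rest. Put $x=(1-2\eta)T+z$, and let $g$ be the sum of unit tents on the marked intervals. This is a relay pair with $[x]\lesssim1$ and $[g]^2\lesssim N$.

About $t=1/4$, $g$ is even and $z$ is odd. Hence $\mathbb E[gSz]=0$ and $\mathbb E[gSx]\gtrsim\lambda$. Also

$$|Az|\le2\int_0^\infty\min(\tau,h)\tau^{-1-\alpha}d\tau=\frac{2h^\lambda}{\alpha\lambda}.$$

By (20), $Ax\ge0$ on $[0,1/2]$ once

$$h\le\tfrac12\big[\alpha(1-\lambda/2)(1-\lambda/4)/2\big]^{1/\lambda}.$$

This holds for some $N\lesssim2^{1/\lambda}$. Then (2) forces $\sqrt\kappa\lesssim\lambda^{-1}2^{1/(2\lambda)}$. So $1/\lambda\ge\log_2\kappa-O(\log\log\kappa)$, and (19) gives the asymptotics.

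### D.4 Continuity at $\kappa_\star$

We show that each $\alpha<2/3$ is dissipative at some $\kappa>\kappa_\star$. With D.1, this proves the remaining claims of Theorem 1.

For a relay pair, let $\bar x$ and $h$ be the backward exponential averages of $x$ and $g$ with time constant $\tau$. Put

$$a=x-\bar x,\qquad b=g-h,\qquad\sigma=2ab-b^2-\tfrac12a^2+ha.$$

We claim that

$$\mathbb E\sigma\le-\mathbb Ea^4/(16\tau^2).\tag{21}$$

By scaling take $\tau=1$, so that $\dot a=\dot x-a$ and $\dot h=b$. Put $y=a+h$ and

$$V=\tfrac16(|y|^3-|h|^3)-\tfrac12h|h|a+\tfrac1{32}a^4,\qquad\omega=\partial_hV=\int_0^a(|h+u|-|h|)\,du.$$

Then $|\omega|\le a^2/2$, and direct calculation gives

$$\sigma=2gy-g^2-\tfrac12(y^2+h^2),$$

$$\dot V=\tfrac12(y|y|-h|h|)\dot x-|h|a^2+\omega(g-y)+\tfrac18(a^3\dot x-a^4).$$

If $gy>0$, then $\dot x=-\operatorname{sgn}y$, so

$$\sigma+\dot V\le\tfrac14\omega^2-|h|a^2+\tfrac18(a^3\dot x-a^4).$$

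Either $a\dot x\le0$, or $ay<0$ and thus $|h|\ge|a|$. In both cases the right side is at most $-a^4/16$.

If $gy\le0$, then

$$\sigma+\dot V\le\tfrac14\omega^2-(|h|a^2+\omega y)+\tfrac18(|a|^3-a^4).$$

It suffices to show $|h|a^2+\omega y\ge|a|^3/8$. By homogeneity and symmetry take $a=1$. For $h\ge0$ or $h\le-1$, the left side is at least $1/2$. For $h=-u\in(-1,0)$, it equals $\frac12-\frac32u+3u^2-u^3\ge\frac7{32}$. Averaging over a period proves (21).

The means of the derivatives of $\bar x^2$, $h^2$ and $\bar xh$ vanish. Therefore

$$\mathbb E\sigma=\tfrac32\mathbb E[ga]+\tfrac12\mathbb E[xb]-\mathbb E[gb]-\tfrac12\mathbb E[xa].$$

Integration against $\tau^{-1-\alpha}d\tau$ turns $a$ and $b$ into the same positive multiple of $D^-x$ and $D^-g$. So (21) gives

$$F:=\mathbb E\big[g(\tfrac32D^-+\tfrac12D^+)x\big]-\tfrac12[g]^2-\tfrac14[x]^2\le-c\,\mathbb EM,\qquad M=\int_0^\infty a^4\tau^{-3-\alpha}d\tau.$$

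Let $Y=\int_0^\infty a^2\tau^{-1-\alpha}d\tau$, so $\mathbb EY\asymp[x]^2$, and let $N=[x]^2+[g]^2$. Split the integral of $|a|\tau^{-1-\alpha}$ at $\tau=J|g(t)|$. For $\alpha<2/3$, Hölder's inequality gives

$$|gD^-x|\lesssim J^{1/2-3\alpha/4}|g|^{3r/4}M^{1/4}+J^{-\alpha/2}|g|^{r/2}Y^{1/2},\qquad r=2-\alpha.$$

By (8), $\mathbb E|g|^r\lesssim N$. Taking $J$ large gives $\mathbb E|gD^-x|\le\zeta N+c_\zeta\mathbb EM$ for any $\zeta>0$. On the other hand,

$$F\le\mathbb E[gD^-x]+\tfrac12[g][x]-\tfrac12[g]^2-\tfrac14[x]^2,$$

and the quadratic form on the right is negative definite. Since $\mathbb EM\le-F/c$, we conclude that $F\le-c'N$ for some $c'>0$.

Optimizing the scale of $g$ proves (2) for $(u,v)=(1+c'')(3,1)/\sqrt2$ with some $c''>0$. This pair has $uv>1$ and $u+v>2\sqrt2=\sqrt{\kappa_\star}+1/\sqrt{\kappa_\star}$. The proof of Theorem 1 is complete. □
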